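\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}

\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Eff}{\mathrm{Eff}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{fact}[definition]{Fact}
\newenvironment{example}{\medskip\noindent\textbf{Example.}}{\qed\medskip}

\title{Exact Guarantees for Generalized Planning,\\ with Exact Bases on Tame Classes of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A plan for a qualitative numerical abstraction solves every planning instance for which the abstraction is sound. Bonet, Fuentetaja, E-Mart\'{\i}n and Borrajo synthesize first-order conditions that are sufficient for soundness. They start from a base, which approximates the effect of actions on each symbol of the language. We obtain conditions that are necessary and sufficient, with no monotonicity assumption, by adding finitely many reachability predicates and counters whose values depend only on the state. Some extension is unavoidable, even in Blocksworld. Our main result is that, on every \emph{tame} class of states, the extension can be chosen so that first-order rules update all its symbols exactly. Tame classes include all classes of bounded treewidth and, for features without transitive closure, all monadically dependent classes. Counters are updated by inclusion--exclusion. For updates of this kind, and for all abstractions to be covered, bounded treewidth is necessary among minor-closed graph classes and monadic dependence is necessary among hereditary ones. On bounded treewidth the result also covers distance features.
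\end{abstract}

\section{Introduction}

A generalized plan is a single plan for many instances of a planning domain. One way to find such a plan is to describe states by a few boolean and numerical features, and to solve an abstraction whose actions say which features become true or false, and which go up or down \cite{BG}. Abstractions can be learned from samples \cite{BFG}. The resulting plan is correct on the instances for which the abstraction is sound, so one needs to know which instances these are.

Bonet, Fuentetaja, E-Mart\'{\i}n and Borrajo \cite{BFEB} answer with \emph{guarantees}: first-order formulas that imply soundness when they hold in all reachable states. Their main theorem turns a \emph{base}, which bounds the value of each atom after an action, into a valid guarantee. Precision is lost in two ways. The base only approximates transitive closure, and the growth of a feature is recognized only when the old set is contained in the new one. Their separate necessary conditions assume that features are monotone in this sense. They ask for better bases and for a treatment of distance features.

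Cui, Kuang and Liu \cite{CKL} characterize soundness exactly in a situation calculus with counting and transitive closure, but the first-order condition that they derive is only sufficient. Dong et al.\ \cite{DSZL} construct sound and complete abstractions for domains with baggable types, rather than analyzing a given abstraction.

An exact guarantee is easy to write if one adds a symbol for the value of each feature after each action. The difficulty is to give a base for the new symbols. Their values after one action are values of features after two, which call for symbols with more parameters, and so on. We show that under broad structural conditions this process can be stopped: finitely many symbols suffice for executions of any length on instances of any size.

Related questions are studied in dynamic complexity \cite{PI}. Transitive closure has first-order updates without auxiliary data on acyclic graphs \cite{DS}, but not on all graphs \cite{DLW}. The programs for general reachability \cite{DKMSZ} and for monadic second-order (MSO) queries on bounded treewidth \cite{DMSVZ} use built-in arithmetic, and the latter keep data that depends on the history, whereas a guarantee must be a property of the state. Counters with parameters have been used for conjunctive and existential queries \cite{Koch,GMS}. Vortmeier and Zeume \cite{VZ} study the difficulty that arises once the counted set is defined with a quantifier. We allow any nesting of quantifiers.

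We contribute 1)~an exact guarantee, over an extended signature, for every first-order abstraction; 2)~a base for that signature which is always valid and which can be made exact on any tame class, with counters updated by inclusion--exclusion; 3)~matching lower bounds for such bases on hereditary and on minor-closed graph classes; and 4)~an extension to distance features, with exact bases on bounded treewidth.

Sections 2--4 set up the framework. Section 5 gives the synthesis and the main theorem, and Section 6 the lower bounds. Distance features, further examples and a discussion follow.

\section{Background}

\subsection{Domains and Abstractions}

We use the setting of \cite{BFEB}. A STRIPS domain $\D$ has finitely many constants, predicates and action schemas $a(\bar z)$. A state $s$ is a finite nonempty structure for the constants and predicates. Throughout, $s'=res(a(\bar o),s)$ is the result of an applicable ground action. It differs from $s$ only on atoms whose arguments are constants or belong to $\bar o$. For each predicate $p$, a quantifier-free formula $p^a(\bar x;\bar z)$ defines in $s$ the value of $p$ in $s'$: the atom is added, or it holds and is not deleted.

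The signature $\sigma(\D)$ also contains the closures $p^+$ and $p^*$ of the binary predicates. A concept $C$ is a set of tuples defined by a first-order formula $\Psi_C(\bar x)$ over $\sigma(\D)$. A boolean feature tests whether a concept is nonempty, and a numerical feature is the cardinality of a concept.

A \emph{first-order abstraction} $\bar Q=(F,A_F,I_F,G_F)$ consists of such features, abstract actions, and initial and goal conditions. The precondition $\Pre(\bar a)$ of an abstract action is a conjunction of literals $f$, $\neg f$, $n{=}0$ and $n{>}0$, so it is a first-order sentence. The effects in $\Eff(\bar a)$ have the forms $f$, $\neg f$, $n{\uparrow}$ and $n{\downarrow}$. We say that $\bar a$ \emph{represents} $a(\bar o)$ in $s$ if both preconditions hold in $s$, the boolean effects hold in $s'$, the features marked $\uparrow$ increase, those marked $\downarrow$ decrease, and all other features keep their values.

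The abstraction \emph{complies} with an instance $P$ if the initial state satisfies $I_F$ and all states satisfying $G_F$ are goals. It is \emph{sound} for $P$ if moreover, in each reachable state, each applicable abstract action represents some ground action.

\subsection{Classes of States}

The Gaifman graph of a state joins two objects when they occur in a common true atom of $\D$. The treewidth of a state is that of its Gaifman graph.

A class of structures is \emph{monadically dependent} if the following holds for every first-order formula $\varphi(\bar x,\bar v)$, which may use additional unary predicates. There is a number $\nu$ such that, in any member and for any values of those predicates, any $\nu$ sets $\varphi(\cdot,\bar m_1),\ldots,\varphi(\cdot,\bar m_\nu)$ have an empty Venn cell. Planar graphs, graphs of bounded degree, all nowhere dense classes and all classes of bounded twin-width are examples; see \cite{DMT}. We use three known results.

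\begin{fact}[\cite{BL,TW4}]\label{f:grid}
A monadically dependent class does not define large grids. That is, for each formula $\gamma(\bar x,\bar v,y)$ there is $N$ such that no member has tuples $\bar\alpha_l,\bar\beta_i$ and elements $c_{li}$, for $1\le l,i\le N$, for which $\gamma(\bar\alpha_{l'},\bar\beta_{i'},c_{li})$ holds exactly when $(l',i')=(l,i)$.
\end{fact}

\begin{fact}[\cite{GT}]\label{f:mso}
MSO formulas have bounded VC dimension on classes of bounded treewidth. Hence the expansion of such a class by finitely many MSO-definable relations is monadically dependent.
\end{fact}

\begin{fact}[{\cite[Theorem 1.8]{DMT}}]\label{f:int}
Let $\Hc$ be a hereditary graph class that is not monadically dependent. There is a first-order formula $\eta(x,y)$ such that every graph $G$ is isomorphic to the graph defined by $\eta$ on a subset of the vertices of some $H\in\Hc$ whose size is polynomial in that of $G$.
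\end{fact}

\section{First-Order Abstractions with Counters}

An \emph{extension} $\tau$ of $\D$ adds to its constants and predicates finitely many relations and integer-valued functions on objects, whose values are determined by the state. Formulas over $\tau$ quantify only over objects. Their atoms are equalities, relational atoms and linear inequalities between function values. A \emph{counter} is a function $\#(\bar v)$ whose value is the cardinality of a set of tuples that depends on the state and on $\bar v$.

Fix $\D$ and $\bar Q$, and replace each atom $p^+(x,y)$ by $\exists u(p(x,u)\land p^*(u,y))$. Call $p$ a \emph{closure predicate} if $p^*$ occurs in a feature. The \emph{closure graph} of a state is the undirected graph formed by all closure predicates together.

A $p$-path is a sequence $x_0,\ldots,x_m$ with $m\ge0$ and $p(x_i,x_{i+1})$ for all $i<m$. Its inner vertices are $x_1,\ldots,x_{m-1}$. Given a number $h$, a closure predicate $p$ and a list $U$ of at most $h$ terms, the \emph{avoidance atom} $p^*_U(x,y)$ says that some $p$-path from $x$ to $y$ has no inner vertex in $U$. For empty $U$ this is $p^*(x,y)$. These atoms are directed variants of those of separator logic \cite{Boj,SSV}.

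\begin{definition}[Tameness]
A class $\St$ of states is \emph{tame} for $\bar Q$ if its closure graphs have bounded treewidth and, for every $h$, its expansion by the avoidance atoms is monadically dependent.
\end{definition}

By Fact~\ref{f:mso}, a class of bounded treewidth is tame for every $\bar Q$. If $\bar Q$ uses no closure, tameness is just monadic dependence. Predicates may have any arity in both cases.

A \emph{template} is a first-order formula $\theta(\bar x;\bar v)$ over $\D$ and the avoidance atoms in which the lists $U$ contain only constants and parameter variables from $\bar v$. It is a \emph{$(q,k)$-template} if it has quantifier rank at most $q$ and at most $k$ parameters. Giving values to these parameters in a state defines a \emph{$(q,k)$-set} of $|\bar x|$-tuples. The $(q,k)$-sets are closed under complement, and a Boolean combination of $j$ of them is a $(q,jk)$-set. For fixed $h,q,k,|\bar x|$, one can compute a finite list that contains every template up to equivalence, and we identify templates with their representatives. The counter of $\theta$ is
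\[ \#_\theta(\bar v)=|\{\bar x:\theta(\bar x;\bar v)\}|. \]

\begin{example}
In Blocksworld, $\mathrm{Move}(z_1,z_2,z_3)$ moves block $z_1$ from $z_2$ onto $z_3$. Let $n$ count the pairs $(x,y)$ with $on^+(x,y)$, and let $\bar Q_{pairs}$ have this one feature and an abstract action $\bar a$ with no precondition and effect $n{\uparrow}$. A move between two towers increases $n$ exactly when $z_3$ is higher than $z_2$. The formula of \cite{BFEB} accepts no such move, whatever the base, because the pair $(z_1,z_2)$ leaves the concept.
\end{example}

\section{Conditions for Generalization}

\begin{definition}[Exact Guarantee]
A \emph{guarantee} consists of formulas $\Psi^a_{\bar a}(\bar z)$, one for each abstract action $\bar a$ and schema $a$. We write $\Phi_{\bar a}=\bigvee_a\exists\bar z\,\Psi^a_{\bar a}(\bar z)$. The guarantee is \emph{valid} if, in every state $s$, $s\vDash\Pre(\bar a)\land\Psi^a_{\bar a}(\bar o)$ implies that $\bar a$ represents $a(\bar o)$. It is \emph{exact} if the converse holds as well.
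\end{definition}

Validity is the notion of \cite{BFEB}. Exactness cannot be reached in their language.

\begin{proposition}\label{p:no}
No first-order guarantee over $\sigma(\D)$ is exact for $\bar Q_{pairs}$, even on states that consist of ordinary towers.
\end{proposition}
\begin{proof}
Move the top block of a tower of $N+1$ blocks onto a tower of $M$ blocks, with any named blocks standing alone on the table. Then $n$ increases iff $M>N$. All relations of $\sigma(\D)$, and the arguments of the move, are first-order definable from the orders of the two towers. Sufficiently long finite linear orders agree on all sentences of a given quantifier rank, and disjoint unions preserve this agreement. So for large $N$ a fixed formula cannot distinguish $M=N$ from $M=N+1$.
\end{proof}

We therefore extend the signature, and require the base to account for every added symbol. A \emph{rule} for a symbol $f$ of $\tau$ and a schema $a(\bar z)$ has the form
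\[ \chi(\bar z,\bar v,\bar w)\ \Longrightarrow\ f(\bar v):=t(\bar z,\bar v,\bar w). \]
The guard $\chi$ is a formula over $\tau$. The right side $t$ is a formula if $f$ is a relation, and a linear term with integer coefficients if $f$ is a function. The rule \emph{fires} if its guard holds for some witnesses $\bar w$. It is \emph{valid} if, whenever the action is applicable and the guard holds in $s$, the value of $t$ in $s$ equals that of $f(\bar v)$ in $s'$.

\begin{definition}[Exact Base]
A \emph{base} for $\tau$ is a finite set of valid rules. It is \emph{exact} on $\St$ if some rule fires for each state in $\St$, applicable ground action, relation or function of $\tau$, and tuple of arguments. It is \emph{additive} if the right side of each rule for a counter is a signed sum of counters and, whenever the guard holds, the same equation holds pointwise between the indicator functions of the counted sets.
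\end{definition}

A rule for a relation yields the sufficient condition $\exists\bar w(\chi\land t)$ and the necessary condition $\forall\bar w(\chi\Rightarrow t)$, as in the bases of \cite{BFEB}. The two coincide wherever the rule fires.

A base $\T$ and an instance $P$ define a transition system $P[\T]$ over $\tau$-structures. It starts at the initial state, with the correct values of the added symbols. A step chooses an applicable ground action and updates all symbols by rules that fire. After initialization, the added symbols are treated as uninterpreted: nothing is counted and no closure is computed.

\begin{theorem}[Soundness]\label{t:sound}
Let $\G$ be an exact guarantee over $\tau$, and let $\bar Q$ comply with $P$. Then $\bar Q$ is sound for $P$ iff $\bigwedge_{\bar a}(\Pre(\bar a)\Rightarrow\Phi_{\bar a})$ holds in all reachable states of $P$. If a base $\T$ for $\tau$ is exact on these states, then $\bar Q$ is sound for $P$ iff this sentence is an invariant of $P[\T]$.
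\end{theorem}
\begin{proof}
Where $\Pre(\bar a)$ holds, $\Phi_{\bar a}$ holds iff $\bar a$ represents some ground action. This proves the first claim. By induction on the number of steps, validity and exactness of $\T$ imply that the reachable structures of $P[\T]$ are the reachable states of $P$ with the correct values of the added symbols. This proves the second.
\end{proof}

\section{Synthesis}

We first show that going back through an action adds parameters to a definable set but does not raise its quantifier rank. We then show that the extra parameters can be removed, again without raising the rank.

\subsection{Regression}

Let $T$ be a list of terms or objects; we also write $T$ for the set of their values. For a closure predicate $p$, a sublist $S$ of length at most $h$ \emph{fences} an object $x\notin T$ if no $t\in T\setminus S$ satisfies $p^*_S(x,t)$ or $p^*_S(t,x)$. Let $\Sep(T)$ be the first-order formula saying that, for each closure predicate, every $x\notin T$ is fenced by some $S$. It always holds if $|T|\le h$, by taking $S=T$. For longer lists we use a standard construction \cite{FLMS}.

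\begin{lemma}\label{l:sep}
In a graph $G$ of treewidth at most $\omega$, any $k\ge1$ vertices lie in a set $T$ of at most $2k(\omega+1)$ vertices such that each component of $G-T$ has at most $2\omega+2$ neighbors. If $G$ contains the closure graph and $h\ge2\omega+2$, then $\Sep(T)$ holds.
\end{lemma}
\begin{proof}
In a rooted tree decomposition, mark one node containing each given vertex, and close the marked nodes under least common ancestors. At most $2k$ nodes are marked, and each component of the rest of the tree is adjacent to at most two of them. Let $T$ be the union of the marked bags. A component of $G-T$ occurs within one component of the rest of the tree, so its neighborhood $S$ lies in two marked bags. A path that starts or ends in the component and has no inner vertex in $S$ stays within the component and $S$. So $S$ fences each vertex of the component.
\end{proof}

Let $\theta(\bar x;\bar v)$ be a template, and let $T$ contain $\bar v$, the parameters $\bar z$ of a schema $a$, and the constants. For each closure predicate $p$ define
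\begin{align*}
out(x,y)&=\textstyle\bigwedge_{S\subseteq T,\ |S|\le h}\ p^*_S(x,y),\\
hop(x,y)&=\bigl[(x\notin T\lor y\notin T)\land out(x,y)\bigr]\lor\bigl[x\in T\land y\in T\land link(x,y)\bigr],\\
link(x,y)&=(x=y)\lor p^a(x,y;\bar z)\lor\exists u\,(u\notin T\land p(x,u)\land out(u,y)).
\end{align*}
The template $\theta^{a,T}$, with parameters $T$, is obtained from $\theta$ as follows. Each predicate $p$ of $\D$ is replaced by $p^a$. Each atom $p^*_U(x,y)$ is replaced by the disjunction, over all sequences $t_1,\ldots,t_j$ of entries of $T$ with $0\le j\le|T|$, of
\[ \textstyle\bigwedge_i(t_i\notin U)\ \land\ hop(x,t_1)\land hop(t_1,t_2)\land\cdots\land hop(t_j,y). \]
For $j=0$ the disjunct is $hop(x,y)$. The quantifier rank grows by at most one.

\begin{lemma}[Regression]\label{l:reg}
If $s\vDash\Sep(T)$, then $\theta^{a,T}$ defines in $s$ the set that $\theta$ defines in $s'$. If moreover $\theta$ has rank at most $q$ and $T$ takes at most $k$ distinct values, this set is a $(q,k)$-set of $s$.
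\end{lemma}
\begin{proof}
Suppose that $S$ fences $x\notin T$. A path that starts or ends at $x$ and has no inner vertex in $S$ has none in $T$, since the part between $x$ and such a vertex would contradict the fence. So if $x\notin T$ or $y\notin T$, then $out(x,y)$ says that $s$ has a path from $x$ to $y$ with no inner vertex in $T$. Every edge of such a path has an endpoint outside $T$, so these paths are the same in $s$ and $s'$.

If $x,y\in T$, a path in $s'$ with no inner vertex in $T$ has length at most one, or it begins with an unchanged edge to some $u\notin T$. These are the cases of $link$. Thus $hop(x,y)$ always says that $s'$ has a path from $x$ to $y$ with no inner vertex in $T$.

Since $U\subseteq T$, each disjunct above yields a path in $s'$ with no inner vertex in $U$. Conversely, cutting a shortest such path at its inner vertices in $T$ gives a true disjunct. The first claim follows by induction on $\theta$.

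For the second claim, fix $s$ and the values of $T$. The second disjunct of $hop$ defines a subset of $T\times T$, so it can be replaced by a disjunction of conjunctions of equalities with parameters. Every atom of $\theta$ then has a quantifier-free replacement.
\end{proof}

\subsection{Removing Parameters}

In this subsection we fix a tame class $\St$ and a number $h$. For a template $\psi(\bar x,y;\bar v)$, a \emph{staircase} of size $g$ consists of tuples $\bar b_1,\ldots,\bar b_g$ and $\bar m_*,\bar m_1,\ldots,\bar m_g$, and objects $c_{li}$ for $1\le l,i\le g$, such that
\begin{align}
\psi(\bar b_{l'},c_{li};\bar m_*)&\text{ is true for $l'<l$ and false for $l'=l$},\label{e:row}\\
\psi(\bar b_l,c_{li};\bar m_{i'})&\text{ is false for $i'<i$ and true for $i'=i$}.\label{e:col}
\end{align}

\begin{lemma}\label{l:stair}
For each $\psi$ there is $g$ such that no state in $\St$ has a staircase of size $g$.
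\end{lemma}
\begin{proof}
Suppose that there are arbitrarily large staircases, and fix $N$. Color each choice of $l<l'$ and $i<i'$ by the truth values of $\psi(\bar b_{l'},c_{li};\bar m_*)$ and $\psi(\bar b_l,c_{li};\bar m_{i'})$. The product Ramsey theorem gives $N+2$ rows and $N+2$ columns on which the color is constant. Renumber both as $0,\ldots,N+1$. For $1\le l,i,l',i'\le N$, consider the formula
\[
\psi(\bar b_{l'-1},y;\bar m_*)\land\neg\psi(\bar b_{l'},y;\bar m_*)\land
\neg\psi(\bar b_{l'},y;\bar m_{i'-1})\land\psi(\bar b_{l'},y;\bar m_{i'})
\]
at $y=c_{li}$. The sequence in \eqref{e:row} is true before $l$, false at $l$ and constant afterwards, so the first two conjuncts hold iff $l'=l$. In that case, by the same reasoning for \eqref{e:col}, the last two hold iff $i'=i$. One formula thus defines grids of all sizes, with $\bar\alpha_l=\bar b_{l-1}\bar b_l$ and $\bar\beta_i=\bar m_{i-1}\bar m_i\bar m_*$. This contradicts Fact~\ref{f:grid}.
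\end{proof}

The next lemma is the central step. The closest statements that we know are honest definitions in dependent theories \cite{CS}, and the polynomial bound on the number of rank-$q$ types over a parameter set in monadically dependent graph classes \cite{DMT26}. We need two properties together: the rank stays the same, and $e$ does not depend on $k$.

\begin{lemma}\label{l:par}
For all $r,q$ there is $e$ such that for every $k$ there is $N$ with the following property. In each state of $\St$, every $(q,k)$-set of $r$-tuples is a Boolean combination of at most $N$ $(q,e)$-sets.
\end{lemma}
\begin{proof}
Call a quantity \emph{bounded} if it has a bound that may depend on $k$, but not on the state or on the values of parameters. States with one object are trivial, so assume at least two. We use induction on $q$, for all $r$ at once. For $q=0$, take for $e$ the largest arity of an atom.

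\smallskip\noindent\emph{Normal form.}
Let $e_0$ work for $r+1$ and $q$. There is a single template $\psi(\bar x,y;\bar v)$ of rank at most $q$ whose instances include all $(q,e_0)$-sets of $(r+1)$-tuples. Indeed, take $\bigvee_i(u_i=u_i'\land\theta_i)$ over the list of $(q,e_0)$-templates, with new parameters $u_i,u'_i$.

A $(q+1,k)$-set is a Boolean combination of boundedly many sets defined by formulas $\exists y\,\theta$, where $\theta$ is a $(q,k)$-template. Apply the induction hypothesis to $\theta$, pass to disjunctive normal form, and distribute $\exists y$. As the $(q,e_0)$-sets are closed under complement, it remains to treat
\[ X=\Bigl\{\bar x:\exists y\bigwedge_{\bar m\in M}\neg\psi(\bar x,y;\bar m)\Bigr\}, \]
where $M$ is a nonempty set of parameter tuples of bounded size.

\smallskip\noindent\emph{Tests.}
Take $g$ from Lemma~\ref{l:stair}. A \emph{test over} a set $W$ of $r$-tuples is a formula
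\begin{equation}\label{e:test}
\exists y\Bigl[\bigwedge_{\bar b\in B}\psi(\bar b,y;\bar m_*)\ \land\bigwedge_{\bar m\in M_0}\neg\psi(\bar x,y;\bar m)\Bigr]
\end{equation}
with $B\subseteq W$, $\bar m_*\in M$, $M_0\subseteq M$ and $|B|,|M_0|\le g$. A test defines a $(q+1,e)$-set for $e=gr+(g+1)|\bar v|$, which is independent of $k$.

For $l=1,2,\ldots$, and for as long as possible, choose $\bar b_l\notin X$ and $\bar b'_l\in X$ that agree on all tests over $\{\bar b_1,\ldots,\bar b_{l-1}\}$. If there is no such pair at step $l$, then $X$ is a Boolean combination of these tests, whose number is bounded in terms of $l$, $g$ and $|M|$. So it suffices to bound the number of steps in terms of $g$ and $|M|$. We show that a long run yields a staircase of size $g$.

\smallskip\noindent\emph{One row.}
Let $c_l$ witness $\bar b'_l\in X$, so that $\neg\psi(\bar b'_l,c_l;\bar m)$ for all $\bar m\in M$. For $l'<l$ we have $\bar b_{l'}\notin X$, so some $\bar m\in M$ satisfies $\psi(\bar b_{l'},c_l;\bar m)$. Color the pair $l'<l$ by such an $\bar m$. If the run is long, Ramsey's theorem gives a large set $I$ of steps all of whose pairs have the same color $\bar m_*$.

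Let $J\subseteq I$ have $g$ elements and maximum $l$, and put $B=\{\bar b_{l'}:l'\in J,\ l'<l\}$. We choose $c_{J,i}$ and $\bar m_i\in M$ for $i=1,\ldots,g$ in turn. Consider the test \eqref{e:test} with $M_0=\{\bar m_*,\bar m_1,\ldots,\bar m_{i-1}\}$. The tuple $\bar b'_l$ passes it, with witness $c_l$. Hence $\bar b_l$ passes it too, with some witness $c_{J,i}$. Since $\bar b_l\notin X$, we can choose $\bar m_i\in M$ with $\psi(\bar b_l,c_{J,i};\bar m_i)$. The object $c_{J,i}$ now satisfies \eqref{e:col}, and it satisfies \eqref{e:row} for all $l'\in J$.

\smallskip\noindent\emph{Aligning the rows.}
Color each such $J$ by its sequence $(\bar m_1,\ldots,\bar m_g)$. There are at most $|M|^g$ colors. If $I$ is large, Ramsey's theorem gives $I'\subseteq I$ of size $2g-1$ whose $g$-element subsets all have the same sequence. Take the last $g$ members of $I'$ as rows. For a row $l$, let $J$ consist of $l$ and its $g-1$ immediate predecessors in $I'$, and set $c_{li}=c_{J,i}$. This $J$ contains all earlier rows. We have obtained a staircase of size $g$, which is impossible.
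\end{proof}

A Boolean combination cannot be counted from the sizes of its constituents alone, so we turn it into a linear combination. The degree reduction below comes from the linear-algebraic proofs of the Sauer--Shelah lemma \cite{FP,Smo}.

\begin{theorem}[Lift]\label{t:lift}
Let $\St$ be tame and fix $h$. For all $r,q$ there is $d$ such that for every $k$ there is $K$ with the following property. In each state of $\St$, every $(q,k)$-set $X$ of $r$-tuples satisfies
\[ \one_X=\varepsilon_1\one_{Y_1}+\cdots+\varepsilon_j\one_{Y_j} \]
for some $j\le K$, signs $\varepsilon_i=\pm1$ and $(q,d)$-sets $Y_i$.
\end{theorem}
\begin{proof}
Take $e$ from Lemma~\ref{l:par}. The $(q,e)$-sets are instances of one formula, as in that proof. So by monadic dependence there is $\nu$ such that any $\nu$ of them have an empty Venn cell. Put $d=\nu e$.

Write $X$ as a Boolean combination of at most $N$ $(q,e)$-sets with indicator functions $\zeta_i$. Expanding its cells expresses $\one_X$ as a signed sum of at most $3^N$ products of distinct $\zeta_i$. If a product has at least $\nu$ factors, choose a set $J$ of $\nu$ of their indices. An empty cell gives $J_1\subseteq J$ with
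\[ \prod_{i\in J_1}\zeta_i\prod_{i\in J\setminus J_1}(1-\zeta_i)=0. \]
This expresses $\prod_{i\in J}\zeta_i$ as a signed sum of fewer than $2^\nu$ shorter products. Substitute it, and do the same in every product with at least $\nu$ factors. After at most $N$ rounds there are at most $K=3^N2^{\nu N}$ products, each with fewer than $\nu$ factors. Each is the indicator function of a $(q,d)$-set.
\end{proof}

\subsection{A General Base and Guarantee}

Let $k_0\ge1$ bound the number of parameters of a schema plus the number of constants. Let $q$ exceed by one the largest quantifier rank of the formulas $\Psi_C$. For a schema $a(\bar z)$, write $\Psi^a_C(\bar x;\bar z)$ for $\Psi_C^{a,T}$, where $T$ consists of $\bar z$ and the constants. A \emph{level} is a triple $\lambda=(h,d,K)$ with $h,d\ge k_0$.

\begin{definition}[Synthesis]\label{d:syn}
The extension $\tau_\lambda$ has the avoidance atoms with $|U|\le h$, and the counters of all $(q,d)$-templates whose arity is that of the concept of some numerical feature.

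The base $\T_\lambda$ has the following rules for each schema $a(\bar z)$. In them, $T$ consists of $\bar z$, the constants, the parameters $U$ or $\bar v$ of the updated symbol, and $K$ witness variables.
\begin{enumerate}[--]
\item For a predicate of $\D$: $\ \top\Longrightarrow p(\bar x):=p^a(\bar x;\bar z)$.
\item For an avoidance atom: $\ \Sep(T)\Longrightarrow p^*_U(x,y):=(p^*_U(x,y))^{a,T}$.
\item For a counter $\#_\theta$, each $j\le K$, all signs $\varepsilon_1,\ldots,\varepsilon_j$ and all $(q,d)$-templates $\theta_1,\ldots,\theta_j$ of the arity of $\theta$:
\begin{multline*}
\Sep(T)\land\forall\bar x\Bigl([\theta^{a,T}(\bar x)]=\sum_i\varepsilon_i[\theta_i(\bar x;\bar w_i)]\Bigr)\\
\Longrightarrow\ \#_\theta(\bar v):=\sum_i\varepsilon_i\#_{\theta_i}(\bar w_i).
\end{multline*}
Here $[\varphi]\in\{0,1\}$ is the truth value of $\varphi$, so the equation in the guard abbreviates a Boolean combination of formulas.
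\end{enumerate}

In the guarantee $\G_\lambda$, the formula $\Psi^a_{\bar a}(\bar z)$ is the conjunction of $\Pre(a(\bar z))$, $\Pre(\bar a)$, and one condition for each feature, with concept $C$:
\begin{enumerate}[--]
\item For a boolean feature, $\exists\bar x\,\Psi^a_C$ if $\bar a$ makes it true, $\neg\exists\bar x\,\Psi^a_C$ if $\bar a$ makes it false, and $\exists\bar x\,\Psi^a_C\Leftrightarrow\exists\bar x\,\Psi_C$ otherwise.
\item For a numerical feature, $\#_{\Psi^a_C}(\bar z)\bowtie\#_{\Psi_C}$, where $\bowtie$ is $>$ if $\bar a$ increases it, $<$ if $\bar a$ decreases it, and $=$ otherwise.
\end{enumerate}
\end{definition}

\begin{theorem}[Main]\label{t:main}
Let $\D$ be a STRIPS domain and $\bar Q$ a first-order abstraction. Then $\tau_\lambda$, $\T_\lambda$ and $\G_\lambda$ are finite and computable from $\D$, $\bar Q$ and $\lambda$, and:
\begin{enumerate}[1)]
\item At every level, $\G_\lambda$ is an exact guarantee and $\T_\lambda$ is an additive base.
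\item For every class $\St$ that is tame for $\bar Q$, there is a level at which $\T_\lambda$ is exact on $\St$.
\end{enumerate}
At that level, $\bar Q$ is sound for a complying instance $P$ whose reachable states lie in $\St$ iff $\bigwedge_{\bar a}(\Pre(\bar a)\Rightarrow\Phi_{\bar a})$ is an invariant of $P[\T_\lambda]$.
\end{theorem}
\begin{proof}
Finiteness and computability follow from those of the lists of templates.

1) The list $T$ used in $\Psi^a_C$ has at most $k_0\le h$ entries, so $\Sep(T)$ holds in every state. By Lemma~\ref{l:reg}, $\Psi^a_C$ defines the extension of $C$ in $s'$. Both $\Psi_C$ and $\Psi^a_C$ are $(q,d)$-templates, so the required counters belong to $\tau_\lambda$. Thus $\Psi^a_{\bar a}$ states exactly that $\bar a$ represents $a(\bar z)$. The rules for relations are valid by the choice of $p^a$ and by Lemma~\ref{l:reg}. By the same lemma, the guard of a counter rule implies a pointwise identity between the counted sets, and summing it over $\bar x$ gives the update.

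2) Let $\omega$ bound the treewidth of the closure graphs. We choose the three numbers in order. First, $h=\max(k_0,2\omega+2)$. Second, $d\ge h$ is large enough for Theorem~\ref{t:lift} at rank $q$ and at each arity in use. Third, put $k=2(k_0+d)(\omega+1)$, and let $K\ge k$ be large enough for Theorem~\ref{t:lift} at this $k$. The choice is not circular, because the $d$ in that theorem does not depend on $k$.

Take $s\in\St$, an applicable ground action, and an added symbol with its arguments. The action parameters, the constants, and $U$ or $\bar v$ name at most $k_0+d$ objects. By Lemma~\ref{l:sep} these lie in a set of at most $k$ objects that satisfies $\Sep$. Let the $K$ witness variables of $T$ list this set, with repetitions. Then the rule for an avoidance atom fires. For a counter $\#_\theta$, Lemma~\ref{l:reg} shows that $\theta^{a,T}$ defines a $(q,k)$-set of $s$. Theorem~\ref{t:lift} supplies signs, templates and witnesses $\bar w_i$ for which a counter rule fires.

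The final claim follows from Theorem~\ref{t:sound}.
\end{proof}

Part 1 is the easy half, and it is close to the regression of counting terms in \cite{CKL}. It implies that $\G_\lambda$ accepts every ground action and every instance accepted by a valid guarantee, including those of \cite{BFEB} for any base. Part 2 shows that the added symbols can be tracked indefinitely with no further ones.

\begin{example}
States made of ordinary towers have treewidth at most one. So for every first-order abstraction of Blocksworld, one level is exact on all these states, whatever the number of blocks. For $\bar Q_{pairs}$, let $H(u,v)$ count the pairs $(x,y)$ with $x=u\land on^*(v,y)$. A move between two towers obeys the additive rule
\[ n:=n-H(z_1,z_2)+H(z_1,z_3), \]
and $\bar a$ represents it iff $H(z_1,z_3)>H(z_1,z_2)$.
\end{example}

\section{Necessary Conditions for Additive Bases}

Say that $\bar Q$ is \emph{additively trackable} on $\St$ if some extension that contains the counters of its numerical features has an additive base that is exact on $\St$. The other symbols of the extension are arbitrary, and the counted sets need not be definable in any logic.

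\begin{theorem}[Characterization]\label{t:char}
Let $\Hc$ be a class of graphs.
\begin{enumerate}[a)]
\item Suppose that $\Hc$ is hereditary. Consider domains with one binary predicate $E$ and any number of unary ones, and the states in which $E$ is a graph from $\Hc$. All closure-free first-order abstractions of all these domains are additively trackable on these states iff $\Hc$ is monadically dependent.
\item Suppose that $\Hc$ is minor-closed. All first-order abstractions of all domains are additively trackable on the states with Gaifman graph in $\Hc$ iff $\Hc$ has bounded treewidth.
\end{enumerate}
\end{theorem}
\begin{proof}
Both conditions are sufficient by Theorem~\ref{t:main}. Suppose that the relevant condition fails.

\smallskip\noindent\emph{Encoding.}
There is a formula $\eta(x,y)$ that defines any given bipartite graph with $N$ rows and $N$ columns on some objects of an allowed state of size polynomial in $N$. In case a) this is Fact~\ref{f:int}. In case b), $\Hc$ contains all grids by the grid-minor theorem \cite{RS}. On the grid $\{0,\ldots,N\}^2$, let $right$ and $down$ be the two successor relations, and let $on(i,j)$ be a unary predicate marking the cells for which row $i$ is adjacent to column $j$. Represent row $i$ by $(i,0)$ and column $j$ by $(0,j)$, and take
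\[ \eta(x,y)=\exists u\,(right^*(x,u)\land down^*(y,u)\land on(u)). \]

Add a unary predicate $mark$, empty in the encoding state $s_0$, and a schema $\mathrm{Mark}(z)$ that adds $mark(z)$ and has no precondition. Marking keeps a state in the class. Let the only feature count
\[ \{x:\forall y\,(mark(y)\Rightarrow\neg\eta(x,y))\}. \]
Suppose that it is additively trackable, with at most $K\ge1$ summands per rule. There is a constant $c$ such that, for large $N$, the family $\mathcal Y$ of sets of objects counted in $s_0$ has at most $N^c$ members. Put $k=c+1$ and $B=(3K)^k$.

\smallskip\noindent\emph{Unrolling the rules.}
Restrict all sets to the rows, and let $\langle f,g\rangle$ be the average of $fg$ over the rows. For a set $I$ of at most $k$ columns, let $X_I$ consist of the rows with no neighbor in $I$. Marking the members of $I$ and unrolling the rules writes $\one_{X_I}$ as a signed sum of at most $K^k$ functions $\one_Y$ with $Y\in\mathcal Y$.

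For a set $J$ of $k$ columns, let $f_J(x)$ be $1$ or $-1$ according as $x$ has an even or odd number of neighbors in $J$. Then
\[ f_J=\prod_{y\in J}(2\cdot\one_{X_{\{y\}}}-1)=\sum_{I\subseteq J}(-1)^{k-|I|}2^{|I|}\one_{X_I} \]
is a signed sum of at most $B$ functions $\one_Y$. Since $\langle f_J,f_J\rangle=1$, some $Y_J\in\mathcal Y$ has $|\langle f_J,\one_{Y_J}\rangle|\ge1/B$.

\smallskip\noindent\emph{Counting.}
Choose the bipartite graph uniformly at random. For $J\ne J'$, $\langle f_J,f_{J'}\rangle$ is an average of $N$ independent uniform signs. By Hoeffding's inequality and a union bound, for large $N$ there is a graph with $|\langle f_J,f_{J'}\rangle|\le1/(2B^2)$ for all $J\ne J'$. Fix such a graph.

Suppose that $t$ sets $J$ share the same $Y_J=Y$. Let $f$ be the sum of their functions $f_J$, each multiplied by the sign of $\langle f_J,\one_Y\rangle$. By Cauchy--Schwarz,
\[ t^2/B^2\ \le\ \langle f,\one_Y\rangle^2\ \le\ \langle f,f\rangle\ \le\ t+t^2/(2B^2), \]
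so $t\le2B^2$. Hence $\binom{N}{c+1}\le2B^2N^c$, which is false for large $N$.
\end{proof}

\section{Distance Features}

Let $p$ be a binary predicate and let $C_1,C,C_2$ be unary concepts. Following \cite{BFG}, the distance feature $dist(C_1,p{:}C,C_2)$ is the least length of a $p$-path from $C_1$ to $C_2$ all of whose vertices after the first lie in $C$. If there is no such path we give it the value $\infty$, which is stored as $-1$ and handled by case distinctions. One action may change $C$ on arbitrarily many objects.

\begin{theorem}[Distances]\label{t:dist}
For abstractions that also have distance features, the synthesis can be extended so that the guarantee is exact and all rules are valid at every level. For every class of states of bounded treewidth, the extended base is exact at some level.
\end{theorem}
\begin{proof}
Treat $p$ as a closure predicate, and include $C_1,C,C_2$ when defining $q$. For each unary $(q,d)$-template $\theta$ and each $|U|\le h$, add a function $\delta_{p,\theta}(x,y;U,\bar v)$. Its value is the least length of a $p$-path from $x$ to $y$ whose inner vertices satisfy $\theta(\cdot;\bar v)$ and avoid $U$. The feature is the minimum of $\delta_{p,\Psi_C}(x,y)$ over the $x\in C_1$ and $y\in C_2$ such that $x=y$ or $y\in C$.

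\smallskip\noindent\emph{Rules.}
Let $T$ be as in Definition~\ref{d:syn}, containing both $U$ and $\bar v$. Let $Y'$ be the set that $\theta(\cdot;\bar v)$ defines in $s'$; under $\Sep(T)$ it is defined in $s$ by $\theta^{a,T}$. Call $(S,Y)$ \emph{suitable} for $x\notin T$ if $S$ fences $x$, and $Y$ is a $(q,d)$-set of $s$ that agrees with $Y'$ on all $u\notin T$ with $p^*_S(x,u)$. The guard requires that $\Sep(T)$ holds and that every $x\notin T$ has a suitable pair. This is a first-order condition.

Let $\ell(x,y)$ be the least length of a path from $x$ to $y$ in $s'$ with inner vertices in $Y'\setminus T$. If $(S,Y)$ is suitable for $x\notin T$, then, as in Lemma~\ref{l:reg}, these are exactly the paths from $x$ to $y$ in $s$ with inner vertices in $Y\setminus S$. So $\ell(x,y)$ is a stored distance. If $x\in T$, then $\ell(x,y)$ is $0$ when $x=y$, and otherwise $1$ when $p^a(x,y;\bar z)$ holds. In the remaining case it is the minimum of $1+\ell(u,y)$ over the $u\in Y'\setminus T$ with $p(x,u)$.

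The new value of $\delta_{p,\theta}(x,y;U,\bar v)$ is the minimum of $\ell(x,t_1)+\cdots+\ell(t_j,y)$ over $0\le j\le|T|$ and $t_i\in(T\cap Y')\setminus U$. It is therefore the least value of finitely many linear terms, whose arguments range over first-order definable sets. For each term we include a rule whose guard also says that its witnesses attain a finite minimum. One more rule covers the value $\infty$. These rules are valid.

\smallskip\noindent\emph{Guarantee.}
Take $\theta=\Psi_C$ and empty $U$, and let $T$ consist of $\bar z$ and the constants. In every state, $(T,Y')$ is suitable for every $x\notin T$, because $\Psi^a_C$ is a $(q,d)$-template. Using also $\Psi^a_{C_1}$ and $\Psi^a_{C_2}$, we see that the values of the feature in $s$ and $s'$ are both minima of the above kind. A first-order formula compares them, so the guarantee remains exact.

\smallskip\noindent\emph{Exactness of the base.}
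Let the states have treewidth at most $\omega$, and take $h=\max(k_0,2\omega+2)$. By Lemmas~\ref{l:sep}, \ref{l:reg} and~\ref{l:par}, $Y'$ is a Boolean combination of $(q,e)$-sets $Z_1,\ldots,Z_N$ of $s$. Here $e$ does not depend on $d$, and $N$ has a bound that does not depend on $K$ or $s$. Apply Lemma~\ref{l:sep} to the Gaifman graph, so that $T$ contains the required entries and all parameters of the $Z_i$. Let $W$ be a component of the Gaifman graph minus $T$, and let $S$ be its neighborhood.

Each $Z_i$ is MSO-definable with parameters in $T$, at a rank $q'$ that depends only on $q$. We use the Feferman--Vaught theorem \cite{Mak}: if a structure is the union of two parts that share only the named elements $S$, its rank-$q'$ MSO type is determined by those of the parts. Thus, for $u\in W$, membership in all the $Z_i$ is determined by the rank-$q'$ type of $(s[W\cup S],S,u)$. The number of these types has a bound $c$ that depends only on $\D$, $q$ and $h$.

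So $W$ meets at most $c$ Venn cells of the $Z_i$, and at most $c-1$ of the $Z_i$ suffice to distinguish these cells. Hence $Y'$ agrees on $W$ with a $(q,ce)$-set $Y$. If $d\ge ce$, the pair $(S,Y)$ is suitable for every $x\in W$. Choose such a $d$ that is also large enough for Theorem~\ref{t:main}, and then choose $K$ large enough for that theorem and for listing $T$.
\end{proof}

\section{Other Examples}

\subsection{Gripper}

In an ordinary Gripper state, each ball is related to one room or one gripper, so the Gaifman graph is a forest. Theorem~\ref{t:main} gives an exact guarantee and an exact base for every first-order abstraction, uniformly in the numbers of balls, grippers and rooms. This includes features that are not monotone, such as the number of balls in the robot's room.

\subsection{Coverage}

Let $E(x,y)$ say that sensor $y$ sees location $x$, let $\mathrm{Mark}(z)$ switch sensor $z$ on, and let $n$ count the locations seen by no active sensor. Write $n_j(v_1,\ldots,v_j)$ for the number of these locations that are seen by all of $v_1,\ldots,v_j$. Plain regression gives
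\[ n_j(\bar v):=n_j(\bar v)-n_{j+1}(\bar v,z), \]
which never closes. By the proof of Theorem~\ref{t:char}, no additive base for this feature is exact on all relations $E$.

Now let each sensor see an interval of a line. The intersection of three intervals equals that of two of them, so the rules
\[ n:=n-n_2(z,z),\qquad n_2(v_1,v_2):=n_2(v_1,v_2)-n_2(w_1,w_2) \]
suffice. The guard of the second says that $w_1$ and $w_2$ both see a location iff $v_1$, $v_2$ and $z$ all do. Theorem~\ref{t:lift} provides identities of this kind for every feature on a tame class.

\section{Discussion and Future Work}

On a tame class, the soundness of a first-order abstraction for a complying instance is equivalent to one invariant of a transition system written in first-order logic with linear arithmetic. The rules are the same for all instances, and counting and closure are needed only in the initial state. As in \cite{BFEB}, proving the invariant is a separate task.

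The bounds obtained from Ramsey's theorem are very large, and Definition~\ref{d:syn} lists many more counters than the examples need. An implementation could add counters and rules on demand, since each rule is valid on its own in every state.

Theorem~\ref{t:char} concerns additive bases for all abstractions at once. It does not identify the individual abstractions that can be tracked on other classes, and it does not exclude rules of other kinds. The latter question is closely related to the parity-exists problem of \cite{VZ}, from which the covering feature in our lower bound is adapted.

\begin{thebibliography}{99}
\small
\bibitem{Boj} M. Boja\'nczyk. Separator logic and star-free expressions for graphs. arXiv:2107.13953, 2021.
\bibitem{BFG} B. Bonet, G. Franc\`es, H. Geffner. Learning features and abstract actions for computing generalized plans. \emph{AAAI}, 2019.
\bibitem{BFEB} B. Bonet, R. Fuentetaja, Y. E-Mart\'{\i}n, D. Borrajo. Guarantees for sound abstractions for generalized planning. \emph{IJCAI}, 2019. Extended version: arXiv:1905.12071.
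\bibitem{BG} B. Bonet, H. Geffner. Features, projections, and representation change for generalized planning. \emph{IJCAI}, 2018.
\bibitem{TW4} \'E. Bonnet, U. Giocanti, P. Ossona de Mendez, P. Simon, S. Thomass\'e, S. Toru\'nczyk. Twin-width IV: ordered graphs and matrices. \emph{J. ACM}, 2024. arXiv:2102.03117.
\bibitem{BL} S. Braunfeld, M. C. Laskowski. Characterizations of monadic NIP. \emph{Trans. AMS, Ser. B}, 2021. arXiv:2104.12989.
\bibitem{CS} A. Chernikov, P. Simon. Externally definable sets and dependent pairs II. \emph{Trans. AMS}, 2015.
\bibitem{CKL} Z. Cui, W. Kuang, Y. Liu. Automatic verification of sound abstractions for generalized planning. arXiv:2205.11898, 2022.
\bibitem{DKMSZ} S. Datta, R. Kulkarni, A. Mukherjee, T. Schwentick, T. Zeume. Reachability is in DynFO. \emph{J. ACM}, 2018.
\bibitem{DMSVZ} S. Datta, A. Mukherjee, T. Schwentick, N. Vortmeier, T. Zeume. A strategy for dynamic programs: start over and muddle through. \emph{LMCS}, 2019.
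\bibitem{DLW} G. Dong, L. Libkin, L. Wong. On impossibility of decremental recomputation of recursive queries in relational calculus and SQL. \emph{DBPL}, 1995.
\bibitem{DS} G. Dong, J. Su. Incremental and decremental evaluation of transitive closure by first-order queries. \emph{Information and Computation}, 1995.
\bibitem{DSZL} H. Dong, Z. Shi, H. Zeng, Y. Liu. An automatic sound and complete abstraction method for generalized planning with baggable types. arXiv:2501.15249, 2025.
\bibitem{DMT} J. Dreier, N. M\"ahlmann, S. Toru\'nczyk. Flip-breakability: a combinatorial dichotomy for monadically dependent graph classes. \emph{STOC}, 2024. arXiv:2403.15201.
\bibitem{DMT26} J. Dreier, N. M\"ahlmann, S. Toru\'nczyk. First-order model checking on monadically dependent graph classes. arXiv:2611.08143, 2026.
\bibitem{FLMS} F. Fomin, D. Lokshtanov, N. Misra, S. Saurabh. Planar F-deletion: approximation, kernelization and optimal FPT algorithms. \emph{FOCS}, 2012.
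\bibitem{FP} P. Frankl, J. Pach. On the number of sets in a null $t$-design. \emph{European J. Combinatorics}, 1983.
\bibitem{GMS} W. Gelade, M. Marquardt, T. Schwentick. The dynamic complexity of formal languages. \emph{ACM TOCL}, 2012.
\bibitem{GT} M. Grohe, G. Tur\'an. Learnability and definability in trees and similar structures. \emph{Theory of Computing Systems}, 2004.
\bibitem{Koch} C. Koch. Incremental query evaluation in a ring of databases. \emph{PODS}, 2010.
\bibitem{Mak} J. A. Makowsky. Algorithmic uses of the Feferman--Vaught theorem. \emph{Annals of Pure and Applied Logic}, 2004.
\bibitem{PI} S. Patnaik, N. Immerman. Dyn-FO: a parallel, dynamic complexity class. \emph{JCSS}, 1997.
\bibitem{RS} N. Robertson, P. Seymour. Graph minors V: excluding a planar graph. \emph{J. Combinatorial Theory B}, 1986.
\bibitem{SSV} N. Schirrmacher, S. Siebertz, A. Vigny. First-order logic with connectivity operators. arXiv:2107.05928, 2021.
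\bibitem{Smo} R. Smolensky. Well-known bound for the VC-dimension made easy. \emph{Computational Complexity}, 1997.
\bibitem{VZ} N. Vortmeier, T. Zeume. Dynamic complexity of parity exists queries. \emph{LMCS}, 2021. arXiv:1910.06004.
\end{thebibliography}

\end{document}
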